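# From Cycles to Camps: Misspecified Social Learning when the Degree of Bias Varies

Claude

*Autonomous unpublished manuscript*

A society of identically biased agents may never make up its mind. We ask whether such cyclical learning survives small differences in the degree of the bias. We use the two-state framework of Bohren and Hauser (2021). We assume that agents know how the degree is distributed, and that models depend on it analytically within a family that contains the correct model. Near a regular degree of bias at which a representative agent cycles, any sufficiently small heterogeneity, spread over finitely many sufficiently rare types, leaves at most one type cycling. The other types split into two permanent camps, whose sizes are approximately determined by a scalar equation. Under a single-crossing condition, beliefs converge for almost every type under every atomless distribution of the bias, however dispersed, and the share of mistaken agents has a deterministic limit. The key step is analytic continuation from the unbiased type, who need not be present. In applications, a representative agent can overstate long-run mistakes by an arbitrarily large factor. She can also learn the truth almost surely while a slightly heterogeneous society is, with positive probability, almost unanimously wrong.

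KEYWORDS: Model misspecification, Social learning, Representative agent, Purification
JEL: C73, D83

## 1 Introduction

When biased agents learn from one another and never settle down, is the cause their bias, or the fact that they all have exactly the same one? *Cyclical learning* is a signature prediction of misspecified social learning. It arises when agents overestimate the redundancy in earlier actions (Bohren 2016), and when they slant or overreact to signals (Bohren and Hauser 2021, henceforth BH). These predictions are derived for a single type of social learner. Actual people who share a bias hold it to different degrees.

This paper shows that those differences change the prediction, even when they are very small. The cycle gives way to *entrenched disagreement*: one camp becomes certain of the truth and the other becomes certain of the wrong state.

The logic starts from the statistic that BH use, the expected change in a type's log likelihood ratio. Write it as $\gamma(\theta,\phi)$, where $\theta$ is the degree of bias and $\phi$ is the share of social learners who are certain of the wrong state. A representative agent $\theta_0$ cycles when $\gamma(\theta_0,0)>0>\gamma(\theta_0,1)$, so that each consensus generates evidence against itself. This feedback keeps the accumulated evidence close to a tie between the states. But a tie for $\theta_0$ is generally not a tie for a slightly different type, and the discrepancy accumulates. With exogenous data, nearby models reach opposite conclusions only in knife-edge cases (Berk 1966). Here social learning moves the data onto the knife edge.

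The difficulty is that the same feedback might hold a whole group of types near a tie. The beliefs of undecided types affect actions, and actions affect the rates at which those types drift apart. We rule this out as follows. After any history, the log likelihood ratio is an analytic function of $\theta$. At the correctly specified value of $\theta$, it almost surely diverges at a linear rate, whatever the other agents do. A tie across many types would extend by analytic continuation to the correctly specified type, which is impossible.

We obtain four results. All assume that agents know the distribution of $\theta$ among social learners, and that the family of models is analytic and contains the correct one.

1. At late dates, the undecided share of the population is at most a constant times the share of the largest type (Theorem 1).
2. Suppose a regular, cyclical representative agent is replaced by finitely many types that are sufficiently close to her and sufficiently rare. Then almost surely at most one type cycles, and the mistaken share is close to a root of $\gamma(\theta_0,\cdot)$ (Theorem 2).
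3. Under a separability condition, society is trapped with positive probability near any root at which $\gamma(\theta_0,\cdot)$ crosses zero from above (Theorem 3). This can happen even when the representative agent learns the truth almost surely.
4. Under single crossing, the heterogeneity need not be small. For every atomless distribution $\mu$, the mistaken share converges almost surely to the unique solution of $\phi=\mu\{\theta:\gamma(\theta,\phi)>0\}$ (Theorem 4).

Single crossing holds in every binary-action environment in which agents do not underestimate the share of social learners. It also holds in BH's four-action model of overreaction.

**Related Literature.** The closest work is BH, from which we take the framework, the statistic $\gamma$ and the idea of separating beliefs with a finite sequence of actions. Their analysis builds on Smith and Sørensen (2000) and Bohren (2016). When no profile of certain beliefs is stable, their Theorem 4 shows that *at least* one type fails to converge. We give conditions under which *at most* one does. Their robustness result (Theorem 5) fixes the number of social types and excludes mixed learning. Their validation of the representative agent (Proposition 2) concerns two equally frequent naive types. Neither covers our perturbations.

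Cycles in individual learning go back to Nyarko (1991); see also Fudenberg, Romanyuk, and Strack (2017). Esponda, Pouzo, and Yamamoto (2021) show that a single learner's action frequencies can converge when her actions do not. We borrow their device of expressing beliefs through the empirical distribution of past behavior. Fudenberg, Lanzani, and Strack (2021), Heidhues, Kőszegi, and Strack (2021) and Frick, Iijima, and Ishii (2023) give convergence and stability criteria for a single belief process. We must control arbitrarily many interacting ones. Esponda and Pouzo (2025) bound long-run play by Berk–Nash rationalizability. The analogous iteration of best fits excludes no share here when all types are cyclical.

Frick, Iijima, and Ishii (2020) and Murooka and Yamamoto (2023) find discontinuities at the correct model. Ours occurs at a misspecified model, in environments where the correct model is robust. Other sources of permanent disagreement include uncertainty about signal distributions (Acemoglu, Chernozhukov, and Yildiz 2016) and taste projection (Gagnon-Bartsch 2016).

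Our conclusion resembles the purification theorem of Harsanyi (1973). His payoff perturbations are used in learning models by Fudenberg and Kreps (1993) and Esponda and Pouzo (2016), whereas we perturb models of inference. Our fixed-point equation has the form of a threshold model (Granovetter 1978). The observation that a level can eventually be crossed in only one direction is familiar from urn processes (Hill, Lane, and Sudderth 1980).

Section 2 describes the environment and Section 3 states the results. Section 4 contains applications and Section 5 concludes. All proofs are in the appendices.

## 2 The Framework

### 2.1 The Model

**States, Actions and Signals.** The state is $\omega\in\{L,R\}$, and $x_0\in\mathbb R$ is the common prior log odds of $R$. Agents $t=1,2,\dots$ move in order. Each observes all earlier actions and a private signal, then chooses $\tilde a_t\in\mathcal A=\{a_1,\dots,a_M\}$, where $M\ge2$. Signals lie in $(0,1)$ and are conditionally i.i.d., with mutually absolutely continuous distributions $F^L$ and $F^R$. A signal is normalized to equal the posterior on $R$ under a neutral prior. We use the same symbol for a distribution and its c.d.f.

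**Types.** Types are private, i.i.d., and independent of the state and the signals. There are finitely many *nonsocial* types, which correspond to BH's autarkic and noise types. Each ignores the history and follows a fixed rule that is nondecreasing in the signal.

With probability $\beta\in(0,1)$ an agent is *social*. Her degree of bias $\theta$ is then drawn from a distribution $\mu$ on a nondegenerate compact interval $J$. Social agents share a utility function. Their optimal action is nondecreasing in the probability of $R$, with $a_1$ strictly best in state $L$ and $a_M$ strictly best in state $R$. Ties go to the lower action. We write
$$m(\mu)\equiv\max_\theta\mu\{\theta\}$$
for the share of the largest type.

**Models of Inference.** Type $\theta$ has mutually absolutely continuous subjective signal distributions $\hat F^L_\theta$ and $\hat F^R_\theta$ on $(0,1)$. They induce a private belief $\hat s_\theta(s)$. She assigns share $\hat\pi_\theta(j)$ to nonsocial type $j$ and the remaining share $\hat\beta_\theta$ to social agents. As in Section 4.2 of BH, she is right about the relative frequencies of social types: she believes that a social agent's type is drawn from $\mu$.

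Let $q(a|\omega)$ be the true probability that an agent is nonsocial and plays $a$. Let $\hat q_\theta(a|\omega)$ be the same probability as perceived by $\theta$. We maintain two assumptions throughout.

**Assumption 1** (Aligned and Informative). *The private belief $\hat s_\theta(s)\in(0,1)$ is continuous on $J\times(0,1)$ and strictly increasing in $s$. For every $\theta\in J$, we have $\hat q_\theta(a|\omega)>0$ for all $a$ and $\omega$, and*
$$\hat q_\theta(a_1|L)>\hat q_\theta(a_1|R),\qquad \hat q_\theta(a_M|R)>\hat q_\theta(a_M|L).$$

This plays the role of Assumptions 1 to 4 in BH. The second assumption gives content to the idea that $\theta$ measures the degree of a single bias.

**Assumption 2** (Analytic Family). *Some $\theta^*\in J$ has the true signal distributions and type shares. The functions $\theta\mapsto\hat\pi_\theta(j)$ and $\theta\mapsto\hat F^\omega_\theta(S)$, for intervals $S\subseteq(0,1)$, have uniformly bounded holomorphic extensions to a common complex neighborhood of $J$.*

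The correct type $\theta^*$ may be far from the support of $\mu$.

### 2.2 Examples

The following families satisfy Assumption 2 with $\theta^*=1$, on compact intervals of positive parameters that contain one. In the first two, take the true c.d.f.s to be polynomials, such as BH's $F^L(s)=2s-s^2$ and $F^R(s)=s^2$.

*Partisan Bias.* Let $\hat F^\omega_\theta(s)=F^\omega(s^\theta)$. The extensions are bounded because $|s^\theta|\le1$ when $\operatorname{Re}\theta>0$.

*Overreaction.* Let $\hat F^\omega_\theta(s)=F^\omega(1/(1+e^{-\theta z}))$, where $z=\log\frac{s}{1-s}$. On the sector $|\operatorname{Im}\theta|<\operatorname{Re}\theta$ we have $|1+e^{-\theta z}|\ge1-1/e$ for every real $z$. Indeed, $e^{-\theta z}$ has positive real part if $|\operatorname{Re}\theta z|\le1$, and modulus outside $[1/e,e]$ otherwise.

*Misperceived Redundancy.* Signals are read correctly. The true share of autarkic agents is $\alpha=1-\beta$, and type $\theta\le1/\alpha$ believes that it is $\theta\alpha$.

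## 3 Asymptotic Learning

We take the true state to be $L$. The results for state $R$ are symmetric.

### 3.1 Belief Updating

Let $x_t(\theta)$ be the log odds of $R$ that type $\theta$ infers from the first $t$ actions. It is defined for every $\theta\in J$, including types that are absent from the population. Type $\theta$ has *correct learning* if $x_t(\theta)\to-\infty$ and *incorrect learning* if $x_t(\theta)\to\infty$. It *cycles* if $x_t(\theta)$ has no limit.

Let $S_a(\theta,z)$ be the interval of signals at which type $\theta$ plays $a$ when her log odds are $z$. At a profile $x:J\to\mathbb R$, type $\theta$ believes that $a$ has probability
$$\hat\psi_\theta(a|\omega,x)=\hat q_\theta(a|\omega)+\hat\beta_\theta\int\hat F^\omega_\theta\big(S_a(\theta',x(\theta'))\big)\,d\mu(\theta').\tag{1}$$
The true probability is $\psi=\hat\psi_{\theta^*}$. Define the update and its true mean by
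$$\ell(a,\theta,x)=\log\frac{\hat\psi_\theta(a|R,x)}{\hat\psi_\theta(a|L,x)},\qquad \Gamma(\theta,x)=\sum_a\psi(a|L,x)\,\ell(a,\theta,x).$$
Then $x_{t+1}(\theta)=x_t(\theta)+\ell(\tilde a_{t+1},\theta,x_t)$. The *mistaken share* is $\phi(x)=\mu\{x>0\}$, and we write $\phi_t=\phi(x_t)$.

For $\phi\in[0,1]$, let $[\phi]$ denote a population in which a share $\phi$ of social agents play $a_M$ and the rest play $a_1$, whatever their signals. Formally, the integral in (1) is replaced by $\phi\mathbb 1_{a=a_M}+(1-\phi)\mathbb 1_{a=a_1}$. Our central object is
$$\gamma(\theta,\phi)\equiv\Gamma(\theta,[\phi]).\tag{2}$$
It is an explicit function of the primitives and does not depend on $\mu$.

**Lemma 1** (Updating). *There are a connected open set $U\subset\mathbb C$ containing $J$ and constants $C,c>0$, independent of $\mu$, with the following properties. In (i) and (ii), $x$ is any profile or any $[\phi]$.*

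*(i) The function $\ell(a,\cdot,x)$ is holomorphic and bounded by $C$ on $U$. Its first two derivatives are bounded by $C$ on $J$. Also $|\partial_\phi\gamma|\le C$.*

*(ii) For $\theta\in J$, $\ell(a_M,\theta,x)\ge c$ and $\ell(a_1,\theta,x)\le-c$. Moreover $\Gamma(\theta^*,x)\le-c$.*

*(iii) For every $\eta>0$ there is $K(\eta)$, independent of $\mu$, such that for all $a$, $\theta\in J$ and profiles $x$, both $|\ell(a,\theta,x)-\ell(a,\theta,[\phi(x)])|$ and $|\Gamma(\theta,x)-\gamma(\theta,\phi(x))|$ are at most $C\big(\eta+\mu\{|x|\le K(\eta)\}\big)$.*

**The Representative Agent.** Suppose $\mu$ is a point mass at $\theta_0$, and write $g=\gamma(\theta_0,\cdot)$. Assume that $g(0)$, $g(1)$ and their counterparts in state $R$ are nonzero. Theorem 4 and Corollary 2 of BH show that learning is almost surely correct if $g(0)<0$ and $g(1)<0$. They also show that beliefs almost surely cycle if and only if
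$$g(0)>0>g(1).\tag{3}$$
We call $\theta_0$ *cyclical* if (3) holds. The representative agent's learning outcomes are determined by the two endpoints of $g$. With heterogeneity, the rest of its graph matters.

### 3.2 Few Types Remain Undecided

**Theorem 1** (Vanishing Doubt). *There is an integer $N$, independent of $\mu$, with the following property. For every $\mu$ and every $\eta>Nm(\mu)$, there is $\kappa>0$ such that almost surely*
$$\mu\{\theta:|x_t(\theta)|\le\kappa t\}\le\eta\quad\text{for all large }t.$$
*If $\mu$ has finite support, $\kappa$ can be chosen so that almost surely, for all large $t$, at most $N$ types in the support have $|x_t(\theta)|\le\kappa t$.*

The functions $x_t/t$ are holomorphic, uniformly bounded, and eventually bounded away from zero at $\theta^*$. Such functions have boundedly many zeros in $J$ and are small only near those zeros. When $\mu$ is atomless, the undecided share therefore vanishes.

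Theorem 1 does not by itself give convergence, since different types may be undecided at different dates. The next two subsections address this.

### 3.3 Small Heterogeneity

**Definition 1** (Regular). *A type $\theta_0$ is* regular *if $g=\gamma(\theta_0,\cdot)$ is nonzero at $0$ and $1$, and both partial derivatives of $\gamma$ are nonzero at $(\theta_0,\phi^\circ)$ for every root $\phi^\circ$ of $g$.*

**Definition 2** (Perturbation). *A distribution $\mu$ is a* $\delta$-perturbation *of $\theta_0$ if it is supported in $I_\delta\equiv J\cap[\theta_0-\delta,\theta_0+\delta]$ and $m(\mu)\le\delta$.*

Both parts of Definition 2 are upper bounds. The types may be as close together as one likes.

**Theorem 2** (Purification). *Let $\theta_0$ be regular and let $\zeta>0$. There is $\delta>0$ such that under every $\delta$-perturbation $\mu$, almost surely one of the following occurs.*

1. ***Correct learning** for every type in the support. This requires $g(0)<0$.*
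2. ***Incorrect learning** for every type in the support. This requires $g(1)>0$.*
3. ***A lasting split:** for some root $\phi^\circ$ of $g$, we have $|\phi_t-\phi^\circ|\le\zeta$ for all large $t$.*

*In case 3, suppose that $\mu$ has finite support or that $g'(\phi^\circ)<0$. Then there is a cutoff $\theta^\dagger$, which may depend on the history, such that all types in the support on one side of it have correct learning and all those on the other side have incorrect learning.*

For a cyclical type the first two cases are impossible. Since the cutoff type has share at most $\delta$, we obtain the following.

**Corollary 1** (From Cycles to Camps). *Let $\theta_0$ be regular and cyclical, and let $\zeta>0$. For small $\delta$, under every finitely supported $\delta$-perturbation, almost surely at most one type in the support cycles. The share with incorrect learning is within $\zeta$ of a root of $g$.*

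The proof has three steps. Away from the roots of $g$, all types move in the same direction, which confines the mistaken share to a neighborhood of one root. Near that root, the types' drifts are strictly ordered, so their beliefs spread out linearly. Finally, the indifferent type must settle down, because it cannot keep passing in both directions over a type whose drift at indifference is nonzero.

The next result identifies splits that do occur. It uses a version of BH's separability condition, applied to $\theta_0$ and the absent correct type.

**Definition 3** (Separable). *A type $\theta_0$ is* separable *if for some $e\in\{0,1\}$ and some weights $w_a\ge0$,*
$$\sum_a w_a\,\ell(a,\theta_0,[e])>0>\sum_a w_a\,\ell(a,\theta^*,[e]).$$

Every cyclical type is separable: take $e=0$ and $w=\psi(\cdot|L,[0])$.

**Theorem 3** (Attainable Splits). *Let $\theta_0$ be separable, and suppose $g(\phi')>0>g(\phi'')$ for some $0<\phi'<\phi''<1$. There is $\delta>0$ such that under every $\delta$-perturbation, with positive probability $\phi_t\in[\phi',\phi'']$ for all large $t$.*

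The hypotheses allow $g(0)<0$ and $g(1)<0$. Section 4.2 shows that this case arises under naive learning.

### 3.4 Heterogeneity of Any Size

**Definition 4** (Single Crossing). *Type $\theta$ satisfies* single crossing *if $\gamma(\theta,\phi)\ge0$ implies $\gamma(\theta,\phi')>0$ for all $\phi'<\phi$.*

**Theorem 4** (Learning Characterization). *Suppose $\mu$ is atomless and every type in its support satisfies single crossing. Then the equation*
$$\phi=\mu\{\theta:\gamma(\theta,\phi)>0\}\tag{4}$$
*has a unique solution $\phi^*\in[0,1]$. Almost surely, $\phi_t\to\phi^*$ and $x_t(\theta)/t\to\gamma(\theta,\phi^*)$ uniformly on $J$. The limit $\gamma(\theta,\phi^*)$ is nonzero for all but at most $N$ types, so all other types have correct or incorrect learning.*

Both the size and the membership of each camp are thus independent of the history. The probability that a social agent chooses the wrong extreme action $a_M$ converges to $\phi^*$.

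**Corollary 2.** *Under the hypotheses of Theorem 4, if the support of $\mu$ contains a cyclical type, then $0<\phi^*<1$. As the support shrinks to a cyclical type $\theta_0$ that satisfies single crossing, $\phi^*$ converges to the unique root of $\gamma(\theta_0,\cdot)$.*

With two actions, single crossing requires no further restriction on how signals are misread.

**Lemma 2** (Binary Actions). *If $M=2$ and $\hat\beta_\theta\ge\beta$, then $\partial_\phi\gamma(\theta,\phi)<0$ whenever $\gamma(\theta,\phi)=0$. In particular, $\theta$ satisfies single crossing.*

All but countably many of the cyclical types covered by Lemma 2 are regular. Their root is locally an analytic function of $\theta$. If it were constant on an interval, it would also be a root for $\theta^*$, contrary to Lemma 1(ii). Its derivative $-\partial_\theta\gamma/\partial_\phi\gamma$ therefore has isolated zeros.

**Example 1** (Partisan Bias). *Consider Example 1 of BH with $F^L(s)=2s-s^2$ and $F^R(s)=s^2$. Agents have a neutral prior, wish to match the state, and know $\beta$. Fix the autarkic type's bias at $\theta_0$. By Lemma 2, Theorem 4 applies to every atomless distribution of the social agents' bias on $J$.*

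*For instance, let $(1-2^{-1/\theta_0})^2=1/2$, so that $\theta_0\approx0.56$. Autarkic agents then choose each action with probability $1/2$, and symmetry of the perceived probabilities gives $\gamma(\theta_0,1/2)=0$. By single crossing, the representative agent cycles. Under slight atomless heterogeneity, about half of the social agents become permanently certain of each state.*

### 3.5 Discussion

**Awareness of Heterogeneity.** In (1), a type's own belief plays no special role in how she reads actions. This is why $x_t$ is analytic. Suppose instead that each type believes a fraction $\rho$ of social agents to be exactly like herself. She then discounts actions that agree with her, which pulls opposing camps together.

**Proposition 1** (False Consensus Preserves Cycles). *Let $\theta_0$ be cyclical and $\rho\in(0,1]$. Suppose that each type $\theta$ replaces $\mu$ in (1) by the mixture that puts weight $\rho$ on $\theta$ and weight $1-\rho$ on $\mu$. There is $\delta>0$ such that, for every $\mu$ supported in $I_\delta$, almost surely a set of types of positive $\mu$-measure cycles.*

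A single-type model cannot distinguish agents who know the population from agents who assume that everyone resembles them. Theorem 4 and Proposition 1 show that these two readings of the same model give different predictions under slight atomless heterogeneity.

**Models versus Priors.** Types that share a model of inference and differ only in their priors make identical updates. Their log odds differ by constants, so they cannot form opposing camps. Our results rely on differences in models.

**Several Biases.** Let $J$ be a compact convex subset of $\mathbb R^d$ with nonempty interior, and let $\mu$ have a density. The zero set of a nonzero real-analytic function is Lebesgue-null. With this fact in place of the count of zeros, the first claim of Theorem 1 holds for every $\eta>0$. Theorem 4 also holds, with "$\mu$-almost every type" in its last sentence. See the remark after Lemma 4.

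**Limits of the Results.** Two types at distance $\delta$ have log odds within $C\delta t$ of each other, so camps form slowly when heterogeneity is small. Theorem 3 gives no lower bound on the probability that is uniform in $\delta$. We do not establish convergence for large heterogeneity without single crossing. Nor do we establish it at roots with $g'>0$ when $\mu$ has infinite support.

## 4 Applications

### 4.1 Overreaction

Consider the environment in Section 4.1 of BH. The prior is neutral, and there are four actions with belief cutoffs $p^*$, $1/2$ and $1-p^*$. Signals have full support and are symmetric, $F^L(s)=1-F^R(1-s)$. We take the c.d.f.s to be polynomials. Social agents know $\beta$, and the autarkic type has a fixed degree of overreaction.

BH show that when $p^*$ is small and social agents are numerous, sufficiently severe common overreaction produces cyclical learning.

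**Proposition 2.** *Every type $\theta\ge1$ satisfies single crossing. Hence, for every compactly supported atomless distribution of overreaction among social agents, almost surely all but finitely many types become certain, and the mistaken share converges to the solution of (4). If the support contains a cyclical type, both camps have positive measure.*

In BH's benchmark, agents who overreact to directly observed signals all learn the truth. Under the conditions of Proposition 2, with a cyclical type in the support, the same agents disagree forever when they learn from one another.

### 4.2 Misperceived Redundancy

One might hope that the representative agent still gets aggregates right, with her time average standing in for the population average. This also fails.

Let agents have a neutral prior, wish to match the state, and receive symmetric binary signals of accuracy $p\in(1/2,1)$. A share $\alpha$ are autarkic, and type $\theta$ believes that this share is $\theta\alpha$. Types below one overestimate redundancy, while types above one are naive. Put
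$$k=\log\frac p{1-p},\qquad\underline\theta=\frac{(1-p)k}{2p-1},\qquad\overline\theta=\frac{pk}{2p-1}.$$
Then $2(1-p)<\underline\theta<1<2p<\overline\theta$.

**Proposition 3.** *Fix $p$ and $\theta_0>0$.*

*(i) Suppose $\theta_0<\underline\theta$. For small $\alpha$, type $\theta_0$ is cyclical. As atomless heterogeneity around $\theta_0$ vanishes, the long-run mistaken share tends to a number $\phi^\circ(\alpha)$, and*
$$\lim_{\alpha\to0}\phi^\circ(\alpha)=\max\Big\{0,\ \frac12-\frac{p-1/2}{1-\theta_0}\Big\}.$$
*In the representative agent model, the lower limit of the fraction of periods spent in an incorrect cascade is almost surely bounded below by a positive constant that is independent of small $\alpha$.*

*(ii) Suppose $2p<\theta_0<\overline\theta$, and let $\varepsilon>0$. For each sufficiently small $\alpha$, the representative agent almost surely learns the truth. Yet there is $\delta>0$ such that under every $\delta$-perturbation, with positive probability $\phi_t\ge1-\varepsilon$ for all large $t$.*

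Take $p=0.9$, so that $\underline\theta\approx0.27$ and $\overline\theta\approx2.47$. At $\theta_0=1/4$, the representative agent overstates the long-run frequency of mistakes by a factor that is unbounded as $\alpha\to0$. At $\theta_0=2$, she misses the possibility that nearly everyone is wrong forever.

BH find that with two equally frequent naive types, a planner who relies on the representative agent never overlooks a risk of incorrect learning. Part (ii) shows that with many types she can overlook a nearly unanimous error. The profiles of certain beliefs of two equal types generate only the shares $0$, $1/2$ and $1$. At $\theta_0=2$, the function $g$ is negative at all three, and it is positive on an interval between the last two.

## 5 Conclusion

Under the conditions studied here, society-wide cycles depend on social learners having exactly the same degree of bias. When the degree varies and agents know this, the feedback that would have generated a cycle determines the sizes of two permanent camps. Those sizes are governed by the statistic that BH introduced, evaluated at divided populations as well as unanimous ones. A researcher who finds cyclical learning with a representative agent should therefore also compute the roots of $\gamma(\theta_0,\cdot)$. One who finds correct learning should check whether it has any.

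## A Proofs from Section 3

Write $\|\cdot\|$ for the supremum norm on $J$, and put
$$y_t=x_t/t,\qquad Z_t=x_t-x_0-\sum_{r<t}\Gamma(\cdot,x_r).$$
By continuity and compactness, there is $c_0>0$ that bounds from below all the probabilities $\hat q_\theta(a|\omega)$ and both differences in Assumption 1. Since $q=\hat q_{\theta^*}$, every action has probability at least $c_0$ after every history.

### A.1 Preliminary Results

**Proof of Lemma 1.** (i) With $x$ held fixed, (1) is a sum and integral of products of the functions in Assumption 2. It is therefore holomorphic in $\theta$ on a neighborhood of $J$, with a bound independent of $x$ and $\mu$. Cauchy's estimates make it uniformly Lipschitz near $J$. It is at least $c_0$ on $J$, so its real part is at least $c_0/2$ on a sufficiently thin convex neighborhood $U$ of $J$. The principal logarithm is then holomorphic and uniformly bounded on $U$, and Cauchy's estimates bound its derivatives on $J$. At $[\phi]$, all probabilities are affine in $\phi$ and at least $c_0$, which bounds $\partial_\phi\gamma$.

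(ii) A social agent plays $a_M$ on an upper interval of signals. Since $\hat s_\theta$ is increasing, $\hat F^R_\theta$ gives this interval at least as much mass as $\hat F^L_\theta$ does. Thus $\hat\psi_\theta(a_M|R,x)-\hat\psi_\theta(a_M|L,x)\ge c_0$, and $\ell(a_M,\theta,x)\ge\log(1+c_0)$. The case of $a_1$ is symmetric. Finally, $-\Gamma(\theta^*,x)$ is the Kullback–Leibler divergence between two distributions at total variation distance at least $c_0$. By Pinsker's inequality it is at least $2c_0^2$.

(iii) By Dini's theorem, there is $\epsilon>0$ with $\hat F^\omega_\theta([\epsilon,1-\epsilon])\ge1-\eta$ for all $\theta$ and $\omega$. Private log odds are bounded on $J\times[\epsilon,1-\epsilon]$. So for large $K$, at all these signals, every type with log odds above $K$ plays $a_M$ and every type with log odds below $-K$ plays $a_1$. Hence
$$|\hat\psi_\theta(a|\omega,x)-\hat\psi_\theta(a|\omega,[\phi(x)])|\le\eta+\mu\{|x|\le K\}.$$
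The logarithm is Lipschitz on $[c_0,1]$, and the claim follows after enlarging $C$. □

**Lemma 3** (Noise). *Almost surely $\|Z_t\|/t\to0$. For each $\xi>0$ and all sufficiently large $T$, conditional on any history of length $T$, the event $\{\|Z_t-Z_T\|\le\xi t\text{ for all }t\ge T\}$ has probability at least $1/2$.*

*Proof.* For each $\theta$, $Z_t(\theta)$ is a martingale. Its increments are bounded by $2C$ and are $2C$-Lipschitz in $\theta$. Take a finite $\xi/(4C)$-net of $J$, with $n$ points. The Azuma–Hoeffding inequality at each point of the net gives, conditional on any history of length $T\le t$,
$$\Pr(\|Z_t-Z_T\|>\xi t)\le2n\exp\big(-\xi^2t/(32C^2)\big).$$
This is summable in $t$. The first claim follows from the Borel–Cantelli lemma with $T=0$, and the second from a union bound. □

For $b>0$, let $\mathcal Y_b$ be the set of holomorphic functions $y$ on $U$ that are real on $J$ and satisfy $|y|\le2C$ and $y(\theta^*)\le-b$.

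**Lemma 4** (Near Ties). *There is $N(b)\ge1$ such that every $y\in\mathcal Y_b$ has at most $N(b)$ zeros in $J$. For every $r>0$ there is $\kappa>0$ such that, for every $y\in\mathcal Y_b$, the set $\{\theta\in J:|y(\theta)|\le\kappa\}$ is covered by $N(b)$ intervals of length $r$. Consequently, if $\eta>N(b)m(\mu)$, there is $\kappa>0$ with*
$$\mu\{|y|\le\kappa\}\le\eta\quad\text{for all }y\in\mathcal Y_b.\tag{5}$$

*Proof.* By Montel's theorem, $\mathcal Y_b$ is compact under locally uniform convergence. No member is identically zero and $U$ is connected, so each has finitely many zeros in $J$. If $y_n\to y$, Hurwitz's theorem shows that $y_n$ eventually has no more zeros in $J$ than $y$ has when counted with multiplicity. Compactness gives the uniform bound $N(b)$.

Suppose the covering claim fails for some $r$. Take a counterexample $y_n$ for each $\kappa=1/n$, and pass to a subsequence with limit $y$. Cover the zeros of $y$ in $J$ by $N(b)$ open intervals of length $r$. On the rest of $J$, $|y|$ is bounded away from zero, so $|y_n|>1/n$ there for large $n$. This is a contradiction.

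As $r\to0$, the supremum of the $\mu$-masses of intervals of length $r$ tends to $m(\mu)$. This gives (5). □

*Remark.* In the multidimensional setting of Section 3.5, (5) holds for every $\eta>0$. Otherwise there would be $y_n\to y$ in $\mathcal Y_b$ with $\mu\{|y_n|\le1/n\}>\eta$. This forces $\mu\{y=0\}\ge\eta$, although that set is null. Apart from the count of exceptional types, the proof of Theorem 4 uses Lemma 4 only through (5) and the fact that zero sets are null.

The next lemma divides time into windows. They are long enough to average out the noise and short enough that few types change sides.

**Lemma 5** (Windows). *Fix $b\in(0,c/2]$, $\mu$ and $\eta>N(b)m(\mu)$. There are $\kappa,\xi>0$ and $T_0$ with the following property. Suppose that a path satisfies, for some $T\ge T_0$,*
$$x_T(\theta^*)\le-2bT,\qquad\|Z_t-Z_T\|\le\xi t\ \text{ for all }t\ge T.\tag{6}$$
*Then for all $t\ge T$,*
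$$y_t\in\mathcal Y_b,\qquad\mu\{|x_t|\le\kappa t\}\le\eta,\qquad\|\Gamma(\cdot,x_t)-\gamma(\cdot,\phi_t)\|\le2C\eta.\tag{7}$$
*Moreover, there are dates $T=t_0<t_1<\cdots$ such that, with $u_n=\phi_{t_n}$,*
$$|\phi_t-u_n|\le\eta\ \text{ for }t_n\le t\le t_{n+1},\qquad\Big\|\frac{x_{t_{n+1}}-x_{t_n}}{t_{n+1}-t_n}-\gamma(\cdot,u_n)\Big\|\le4C\eta.\tag{8}$$

*Proof.* Take $\kappa\le C$ satisfying (5). Put $h=\kappa/C$ and $\xi=\min\{b,C\eta h/6\}$. Let $T_0$ exceed $2/h$, $|x_0|/C$ and $K(\eta)/\kappa$.

By Lemma 1(ii) and (6),
$$x_t(\theta^*)\le-2bT-c(t-T)+bt\le-bt.$$
By Lemma 1(i), $y_t$ is holomorphic and bounded by $2C$ on $U$. Thus $y_t\in\mathcal Y_b$, and (7) follows from (5) and Lemma 1(iii).

Set $t_{n+1}=\lfloor(1+h)t_n\rfloor$, so that $ht_n/2\le t_{n+1}-t_n\le ht_n$. During window $n$, log odds move by at most $Cht_n=\kappa t_n$. Only types with $|x_{t_n}|\le\kappa t_n$ can change sides, which gives the first part of (8). Every drift in the window is therefore within $3C\eta$ of $\gamma(\cdot,u_n)$. Finally,
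$$\|Z_{t_{n+1}}-Z_{t_n}\|\le3\xi t_n\le C\eta(t_{n+1}-t_n),$$
which gives the second part. □

### A.2 Vanishing Doubt

Call a path *typical* if $\|Z_t\|/t\to0$. Almost every path is typical by Lemma 3. Put $N=N(c/4)$. On a typical path, Lemma 1(ii) shows that for every $\xi>0$, condition (6) holds with $b=c/4$ for all large $T$. So Lemma 5 applies on every typical path for every $\eta>Nm(\mu)$.

**Proof of Theorem 1.** The first claim is contained in (7). For the second, apply the covering in Lemma 4 to $y_t$, with $r$ smaller than the distance between any two types in the support. □

### A.3 Small Heterogeneity

**Proof of Theorem 2.** By regularity, $g$ has finitely many roots, all interior. It suffices to prove the theorem for small $\zeta$. Choose $d>0$, and then $\zeta$ and $\delta$ small, so that:

- the closed $\zeta$-neighborhoods of the roots are disjoint and lie in $(0,1)$;
- on the product of $I_\delta$ with each of these neighborhoods, $|\partial_\theta\gamma|\ge2d$ and $\partial_\phi\gamma\ne0$;
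- $5C\sqrt\zeta\le d$, and $\sqrt\zeta$ is at most half the length of $J$.

Let $v>0$ be the minimum of $|g|$ over points at distance at least $\zeta/4$ from all roots. Put $\eta=2N\delta$, and reduce $\delta$ so that $\eta\le\zeta/4$ and $4C\eta+C\delta\le v/2$. Fix a $\delta$-perturbation, a typical path, and the windows of Lemma 5.

*Step 1: The mistaken share is confined.* Suppose $u_n$ is at distance at least $\zeta/4$ from all roots. By (8), over window $n$ the log odds of every type in $I_\delta$ move in the direction of the sign of $g(u_n)$, by at least $v(t_{n+1}-t_n)/2$. So $u_{n+1}-u_n$ is zero or has that sign.

Let $u\in[0,1]$ be at distance at least $\zeta/2$ from all roots. If $g(u)<0$, then $u_n\le u$ implies $u_{n+1}\le u$. For $u_n\le u-\zeta/4$ this follows from $|u_{n+1}-u_n|\le\zeta/4$, and otherwise it follows from the previous paragraph. Likewise, if $g(u)>0$, then $u_n\ge u$ implies $u_{n+1}\ge u$. Hence no such $u$ lies strictly between $\liminf u_n$ and $\limsup u_n$.

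Two possibilities remain. The first is that all limit points of $u_n$ lie within $\zeta/2$ of one root. Then (8) gives case 3. The second is that $u_n$ converges to a point $u$ farther than $\zeta/2$ from all roots. Then the log odds of all types in $I_\delta$ diverge uniformly along the dates $t_n$, in the direction of the sign of $g(u)$. So $u=0$ if $g(u)<0$, and $u=1$ if $g(u)>0$. By (7) and (8), every late drift on $I_\delta$ is then within $v/2$ of $g(u)$. Since the path is typical, the divergence holds along all dates. This gives case 1 or case 2.

*Step 2: Beliefs are ordered.* Suppose case 3 holds at the root $\phi^\circ$. Reversing the direction of the parameter if necessary, assume $\partial_\theta\gamma(\theta_0,\phi^\circ)>0$. By (7), late drifts are within $2C\eta+C\zeta\le\frac32C\zeta$ of $\gamma(\cdot,\phi^\circ)$ on all of $J$. So $f_t=y_t-\gamma(\cdot,\phi^\circ)$ satisfies $\|f_t\|\le2C\zeta$ for large $t$. Also $\|f_t''\|\le2C$.

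Taylor's formula over a step of length $\sqrt\zeta$ inside $J$ gives
$$\|f_t'\|\le\frac{2\|f_t\|}{\sqrt\zeta}+C\sqrt\zeta\le5C\sqrt\zeta\le d.$$
Therefore
$$x_t'(\theta)\ge d\,t\quad\text{for all }\theta\in I_\delta\text{ and all large }t.\tag{9}$$
Since $0<\phi_t<1$, the function $x_t$ has a unique zero $z_t\in I_\delta$. We have $\phi_t=H(z_t)$, where $H(\theta)=\mu\{\theta':\theta'>\theta\}$. By (9), it remains to show that $z_t$ converges. Its limit is then the cutoff $\theta^\dagger$.

*Step 3: The indifferent type settles.* Suppose $O=(\liminf z_t,\limsup z_t)$ is nonempty. On $O$, the monotone function $H$ takes values within $\zeta$ of $\phi^\circ$. Put $G(\theta)=\gamma(\theta,H(\theta))$. If $g'(\phi^\circ)<0$, then $G$ is strictly increasing on $O$. If $\mu$ has finite support, then $G$ is strictly increasing on any subinterval of $O$ without atoms. In either case some $\theta\in O$ is not an atom and has $G(\theta)\ne0$. Assume $G(\theta)>0$; the other sign is symmetric. The sequence $w_t=x_t(\theta)$ is positive infinitely often and negative infinitely often.

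We claim that for some $\sigma\in(0,G(\theta)/2]$ and all large $t$,
$$|w_t|\le\sigma t\quad\Longrightarrow\quad\Gamma(\theta,x_t)\ge\sigma.\tag{10}$$
If $|w_t|\le\sigma t$, then (9) gives $|z_t-\theta|\le\sigma/d$. For any fixed $K$ and large $t$, both $|\phi_t-H(\theta)|$ and $\mu\{|x_t|\le K\}$ are then at most $\mu[\theta-2\sigma/d,\theta+2\sigma/d]$. This mass tends to zero with $\sigma$, because $\theta$ is not an atom. Lemma 1(iii), applied with a sufficiently small tolerance, gives $\Gamma(\theta,x_t)\ge G(\theta)/2$ and proves (10).

Since $w_t$ changes sign infinitely often, $|w_s|\le C$ for arbitrarily large $s$. Choose such an $s$ so large that, for all $t\ge s$, (10) holds and $3C+2\max_{r\le t}\|Z_r\|\le\sigma t/2$. We show by induction that
$$w_t\ge\sigma(t-s)-\sigma t/2\quad\text{for all }t\ge s.\tag{11}$$
This holds at $t=s$. Suppose it holds on $[s,t)$, so that $w_r\ge-\sigma r$ there. Let $\tau$ be the last $r\in[s,t)$ with $w_r>\sigma r$, and let $\tau=s$ if there is none. In both cases $w_\tau\ge\sigma(\tau-s)-C$. The drift is at least $\sigma$ at dates in $(\tau,t)$ by (10), and it is at least $-C\ge\sigma-2C$ at $\tau$. Hence
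$$w_t\ge\sigma(t-s)-3C-\|Z_t-Z_\tau\|,$$
which gives (11). But (11) makes $w_t$ positive for all $t>2s$, a contradiction. □

**Proof of Theorem 3.** Let $\tilde\phi=(\phi'+\phi'')/2$.

*Step 1: Reaching the interval.* We find $b\in(0,c/2]$, independent of small $\delta$ and of the perturbation, and histories of arbitrarily large length $T$, such that
$$x_T(\theta^*)\le-2bT\quad\text{and}\quad\tilde\phi\text{ lies weakly between }\phi_{T-1}\text{ and }\phi_T.\tag{12}$$
Constants in this step do not depend on $\delta$ or $\mu$.

The weights in Definition 3 may be taken to be integers. Let $W$ be a sequence of $n$ actions in which each $a$ appears $w_a$ times. By Lemma 1(i) and (iii), there are $K>nC$ and $b_0>0$ with the following property for small $\delta$. Suppose all types in $I_\delta$ have log odds above $K$ (if $e=1$) or below $-K$ (if $e=0$). Then $W$ raises each of their log odds by at least $b_0$ and lowers those of $\theta^*$ by at least $b_0$. Let $j$ be a large integer.

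If $e=1$, play $a_M$ until all log odds exceed $K$, which takes a bounded number of periods. Then play $j$ copies of $W$. Then play $a_1$ until the mistaken share is first at most $\tilde\phi$. By Lemma 1(ii), the total length is $T=O(j)$ and $x_T(\theta^*)\le-b_0j+O(1)$. This gives (12).

If $e=0$, play $a_1$ for $j$ periods. Then repeat $W$ for as long as all types in $I_\delta$ are below $-K$ at the start of a copy. This ends at a date $T'=O(j)$, with $\phi_{T'}=0$ and $x_{T'}(\theta^*)\le x_0-cj$. Some type in $I_\delta$ has log odds at least $-K$. Since $x_{T'}$ is $CT'$-Lipschitz, all types in $I_\delta$ have log odds at least $-K-2C\delta T'$. Now play $a_M$ until the mistaken share is first at least $\tilde\phi$. This takes at most $1+(K+2C\delta T')/c$ periods. For small $\delta$ and large $j$, it raises the log odds of $\theta^*$ by at most $cj/2$. Again (12) follows.

*Step 2: Remaining there.* Choose $\zeta>0$ such that $g>0$ on $[\phi',\phi'+2\zeta]$ and $g<0$ on $[\phi''-2\zeta,\phi'']$. Put $\eta=2N(b)\delta$. Take $\delta$ so small that $\eta\le\zeta$ and $4C\eta+C\delta<|g|$ on both intervals. Given $\mu$, choose a history satisfying (12) with $T$ large. It has positive probability, and by Lemma 3, (6) then holds with conditional probability at least $1/2$.

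On that event Lemma 5 applies. Only types with $|x_T|\le C$ can have changed sides in period $T$, so (7) and (12) give $|u_0-\tilde\phi|\le\eta$. Thus $u_0\in[\phi'+\zeta,\phi''-\zeta]$. By (8), the sequence $u_n$ has steps of at most $\zeta$. It cannot decrease from a point of $[\phi',\phi'+2\zeta]$, and it cannot increase from a point of $[\phi''-2\zeta,\phi'']$. So it stays in $[\phi'+\zeta,\phi''-\zeta]$, and $\phi_t\in[\phi',\phi'']$ for all $t\ge T$. □

### A.4 Heterogeneity of Any Size

**Proof of Theorem 4.** Members of $\mathcal Y_{c/4}$ have $\mu$-null zero sets. By dominated convergence, $y\mapsto\mu\{y>0\}$ is therefore continuous on $\mathcal Y_{c/4}$ under $\|\cdot\|$. Each $\gamma(\cdot,\phi)$ belongs to $\mathcal Y_{c/4}$, so it has at most $N$ zeros, and
$$B(\phi)\equiv\mu\{\gamma(\cdot,\phi)>0\}$$
is continuous. By single crossing $B$ is nonincreasing. It thus has a unique fixed point $\phi^*$.

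Fix a typical path, and let $\nu_t$ be the empirical distribution of $\phi_0,\dots,\phi_{t-1}$. Since (7) eventually holds for every $\eta>0$,
$$\Big\|y_t-\int\gamma(\cdot,\phi)\,d\nu_t(\phi)\Big\|\to0.\tag{13}$$
Let $\bar\phi=\limsup\phi_t$, and suppose that $\bar\phi\ne\phi^*$. We first note that

(∗) there is no subsequence along which $\phi_t\to\bar\phi$ and $\nu_t$ converges weakly to the point mass at $\bar\phi$.

Along such a subsequence, (13) would give $\phi_t=\mu\{y_t>0\}\to B(\bar\phi)$, making $\bar\phi$ a fixed point.

Next, there is $\zeta>0$ such that for all large $t$ and all $\theta$ in the support of $\mu$,
$$\phi_t\ge\bar\phi-\zeta\ \text{ and }\ x_t(\theta)\le0\quad\Longrightarrow\quad\gamma(\theta,\phi_t)\le-\zeta.\tag{14}$$
If not, take counterexamples with $\zeta\to0$ and $t\to\infty$, so that $\phi_t\to\bar\phi$. Pass to a subsequence along which the types converge to some $\theta$ in the support and $\nu_t$ converges weakly to some $\nu$. Then $\nu$ is supported in $[0,\bar\phi]$, and by (13),
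$$\int\gamma(\theta,\phi)\,d\nu(\phi)\le0\le\gamma(\theta,\bar\phi).$$
Single crossing makes the integrand strictly positive below $\bar\phi$. So $\nu$ is the point mass at $\bar\phi$, contrary to (∗).

Now apply Lemma 5 with any positive $\eta<\min\{\zeta/4,\zeta/(4C)\}$. Suppose $n$ is large and $u_n\ge\bar\phi-\zeta$. By (8) and (14), every type in the support with $x_{t_n}\le0$ also has $x_{t_{n+1}}\le0$. Hence $u_{n+1}\le u_n$.

It follows that if $u_n\le\bar\phi-\zeta/2$ for one large $n$, then this holds for all later $n$. That would give $\limsup\phi_t\le\bar\phi-\zeta/4$, which is false. So $u_n$ is eventually above $\bar\phi-\zeta/2$ and nonincreasing, and it converges. By (8), $\limsup\phi_t-\liminf\phi_t\le2\eta$. As $\eta$ is arbitrary, $\phi_t\to\bar\phi$, contrary to (∗).

Thus $\limsup\phi_t=\phi^*$. Single crossing also says that $\gamma(\theta,\phi)\le0$ implies $\gamma(\theta,\phi')<0$ for $\phi'>\phi$. The same argument with inequalities reversed, applied to types with $x_t(\theta)>0$, gives $\liminf\phi_t=\phi^*$. The convergence of $y_t$ follows from (13). □

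**Proof of Corollary 2.** Cyclical types form a relatively open subset of $J$. If the support contains one, then $B(0)>0$ and $B(1)<1$, so the fixed point is interior. For the second claim, let $\phi^\circ$ be the root of $\gamma(\theta_0,\cdot)$ and fix a small $\zeta>0$. Once the support is close enough to $\theta_0$, we have $B(\phi^\circ-\zeta)=1$ and $B(\phi^\circ+\zeta)=0$. Hence $|\phi^*-\phi^\circ|<\zeta$. □

**Proof of Lemma 2.** We begin with general $M$. Fix $\theta$ and $\phi$. For $i\in\{1,M\}$, let $A_i>D_i$ be the two numbers $\hat\psi_\theta(a_i|\omega,[\phi])$, $\omega\in\{L,R\}$. Put
$$\Delta_i=A_i-D_i,\qquad l_i=\log(A_i/D_i),\qquad\psi_i=\psi(a_i|L,[\phi]).$$
Then $\gamma=\psi_Ml_M-\psi_1l_1+E$, where the contribution $E$ of the other actions does not depend on $\phi$. Differentiating,
$$\partial_\phi\gamma=\sum_{i\in\{1,M\}}\Big(\beta l_i-\hat\beta_\theta\frac{\psi_i\Delta_i}{A_iD_i}\Big).\tag{15}$$
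The logarithmic mean lies strictly between the geometric and arithmetic means:
$$\sqrt{A_iD_i}<\frac{\Delta_i}{l_i}<\frac{A_i+D_i}2.$$
When $\hat\beta_\theta\ge\beta$, the first of these inequalities gives
$$\partial_\phi\gamma<\beta\sum_{i\in\{1,M\}}l_i\Big(1-\frac{\psi_il_i}{\Delta_i}\Big).\tag{16}$$

Now let $M=2$ and $\gamma=0$. Then $\Delta_1=\Delta_2\equiv\Delta$ and $\psi_1l_1=\psi_2l_2\equiv v$. Since $A_1+D_1+A_2+D_2=2$, the second inequality gives
$$1=\psi_1+\psi_2=\frac v\Delta\Big(\frac\Delta{l_1}+\frac\Delta{l_2}\Big)<\frac v\Delta.$$
So both terms in (16) are negative. A differentiable function with a negative derivative at every zero has at most one zero, and it crosses from above there. This implies single crossing. □

### A.5 False Consensus

**Proof of Proposition 1.** The bounds on the size of updates in Lemma 1 remain valid for real $\theta$. Since $a_M$ occurs infinitely often, no log odds have a finite limit. By the martingale strong law and Fubini's theorem, almost surely $x_t(\theta)/t$ differs from its average drift by $o(1)$ for $\mu$-almost every $\theta$.

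Suppose that on such a path $\mu$-almost every type converges. Let $\phi$ be the mass of types with limit $+\infty$. The drift of a type with limit $\pm\infty$ converges to
$$\gamma^\pm(\theta)=\sum_a\psi(a|L,[\phi])\,\ell(a,\theta,[\phi^\pm]),\qquad\phi^-=(1-\rho)\phi,\quad\phi^+=\phi^-+\rho.$$
So $\gamma^+\ge0$ for almost every type with limit $+\infty$, and $\gamma^-\le0$ for almost every type with limit $-\infty$. For small $\delta$ all types in $I_\delta$ are cyclical, which excludes $\phi\in\{0,1\}$. Hence there are $\theta,\theta'\in I_\delta$ with $\gamma^-(\theta')\le0\le\gamma^+(\theta)$.

Because $\theta_0$ is cyclical, (15) shows that $\hat\beta_{\theta_0}>0$. Every $\ell(a,\theta_0,[\phi])$ is nonincreasing in $\phi$, and for $a=a_M$ its derivative is at most $-\hat\beta_{\theta_0}c_0$. Therefore
$$\gamma^-(\theta')-\gamma^+(\theta)\ge\rho\hat\beta_{\theta_0}c_0^2-2C\delta.$$
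This is positive for small $\delta$, a contradiction. □

## B Proofs from Section 4

**Proof of Proposition 2.** Take $J\subset[1,\infty)$ containing one and the support. Assumption 1 holds because signals have full support, and Assumption 2 was checked in Section 2.2. Use the notation of the proof of Lemma 2, with $M=4$.

The autarkic type plays $a_1$ below a signal $s_1<1/2$. For $\theta\ge1$ we have $\hat s_\theta(s_1)\le s_1$, so $\hat q_\theta(a_1|L)\le q(a_1|L)$. Hence $\psi_1\ge A_1$, and
$$\psi_1l_1\ge A_1\log(A_1/D_1)>\Delta_1.$$
By symmetry, $\Delta_4=\Delta_1$ and $\ell(a_3,\theta,[\phi])=-\ell(a_2,\theta,[\phi])>0$. Also $q(a_2|L)=q(a_3|R)\ge q(a_3|L)$, because $a_3$ is played at signals above $1/2$. Thus $E\le0$.

At any zero of $\gamma(\theta,\cdot)$ we therefore have $\psi_4l_4=\psi_1l_1-E>\Delta_4$. Both terms in (16) are negative, which gives single crossing. The remaining claims follow from Theorem 4 and Corollary 2. □

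**Proof of Proposition 3.** Fix a compact interval $J\subset(0,\infty)$ with $1$ and $\theta_0$ in its interior. Assumptions 1 and 2 hold for small $\alpha$. At $[\phi]$, the true probability of action $R$ is $f=\alpha(1-p)+(1-\alpha)\phi$. Type $\theta_0$ perceives it as $r+\Delta/2$ in state $R$ and $r-\Delta/2$ in state $L$, where
$$r=\theta_0\alpha/2+(1-\theta_0\alpha)\phi,\qquad\Delta=\theta_0\alpha(2p-1).$$
At the endpoints, an action against the consensus moves log odds by exactly $k$. An action that agrees with it moves them by $\Delta+O(\alpha^2)$. So
$$g(0)=\alpha(2p-1)(\underline\theta-\theta_0)+O(\alpha^2),\qquad g(1)=\alpha(2p-1)(\theta_0-\overline\theta)+O(\alpha^2).\tag{17}$$
For fixed $\phi\in(0,1)$, expanding the logarithms gives $g(\phi)=\Delta(f-r)/(r(1-r))+O(\alpha^3)$. That is,
$$g(\phi)=\frac{\alpha^2\theta_0(2p-1)}{\phi(1-\phi)}\Big[(\theta_0-1)\big(\phi-\tfrac12\big)-\big(p-\tfrac12\big)\Big]+O(\alpha^3).\tag{18}$$

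*Part (i).* By (17), $\theta_0$ is cyclical for small $\alpha$. Since $\theta_0<1$, Lemma 2 applies to all nearby types. By Corollary 2, $\phi^\circ(\alpha)$ is the unique root of $g$. Its limit follows from single crossing and the sign of the bracket in (18).

Now consider the representative agent. Her log odds move by at most $k$ per period. She always plays $L$ when $x_t\le-k$, follows her signal when $-k<x_t\le k$, and always plays $R$ when $x_t>k$. The last region is the incorrect cascade. Let $n_-$, $n_0$ and $n_+$ count the periods before $t$ spent in these three regions, and let $n_E$ count entries into the incorrect cascade. The martingale strong law gives three almost sure bounds.

- The process $\min\{x_t,0\}$ is nonpositive. Its drift is $g(0)$ in the first region, at least $-k$ in the second, and zero in the third. So $g(0)n_-\le kn_0+o(t)$.
- In the second region, action $R$ has probability $1-p$ and raises log odds by $k$. Each period there is thus followed within two periods by an entry with probability at least $(1-p)^2$. Each entry is counted at most twice. Treating even and odd dates separately gives $(1-p)^2n_0\le2n_E+o(t)$.
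- Leaving the incorrect cascade requires an action $L$, which has probability at most $\alpha$ there. So $n_E\le\alpha n_++o(t)$.

Together these give
$$t=n_-+n_0+n_+\le\Big[1+\frac{2\alpha}{(1-p)^2}\Big(1+\frac k{g(0)}\Big)\Big]n_++o(t).$$
By (17), the bracket stays bounded as $\alpha\to0$.

*Part (ii).* By (17), $g(0)<0$ and $g(1)<0$ for small $\alpha$. Their counterparts in state $R$ are nonzero by symmetry. The representative agent therefore almost surely learns the truth, by the result of BH recalled in Section 3.1.

Since $\theta_0>2p$, the bracket in (18) is positive at some $\phi'\in(0,1)$ with $\phi'>1-\varepsilon$. So $g(\phi')>0$ for small $\alpha$. As $g(1)<0$, there is $\phi''\in(\phi',1)$ with $g(\phi'')<0$.

At $[1]$, the update after $L$ is $-k$ for every type. The update after $R$ is
$$\log\frac{1-\theta\alpha(1-p)}{1-\theta\alpha p},$$
which is positive and strictly increasing in $\theta$. Since $\theta_0>1=\theta^*$, type $\theta_0$ is separable with $e=1$. Theorem 3 completes the proof. □
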